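\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{Gossip over Non-Holonomic Graphs:\\ Exact Extremes of Influence under Non-Overshooting Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted gossip process, two neighboring agents at a time replace their states by weighted averages, and all states converge to a common value $p^\top x(0)$. Chen, Belabbas and Liu showed that the vector $p$ is independent of the schedule of updates exactly when the weights are holonomic. We treat non-holonomic weights on an arbitrary connected graph, assuming that no update reverses the order of the two states involved. We determine the exact infimum and supremum, over all schedules, of the influence $p_i$ of every agent. They are given by an algorithm that repeatedly contracts a cycle, and they can be computed to any number of bits in polynomial time. The proof constructs an invariant submodular polytope, together with schedules that approach some of its vertices. The same construction gives the extremes of influence for continuous-time consensus whose reciprocal weights have ratios in prescribed intervals, and it solves the optimal scheduling of a voter model. In contrast, finding the largest consensus value from a general initial state is NP-hard.
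\end{abstract}

\section{Introduction}

Repeated local averaging is the basic mechanism by which a network reaches agreement~\cite{degroot}, and gossip is its simplest asynchronous form~\cite{boyd}. At each step one edge of a graph is activated, and each of its two endpoints moves its state towards that of the other. If the edges that are activated infinitely often connect the graph, then all states converge to $p^\top x(0)$ for some probability vector $p$. We call $p_i$ the \emph{influence} of agent $i$.

Chen, Belabbas and Liu~\cite{CBL} asked how this limit can be characterized when each edge carries its own asymmetric weights. They answered the question for \emph{holonomic} weights, for which the ratios of reciprocal weights multiply to one around every cycle. In that case, and in no other, $p$ does not depend on the schedule, and it is found by multiplying ratios along walks. On a graph with a cycle, however, holonomic weights form a set of measure zero. For all other weights, whoever controls the timing of the messages has some control over the outcome.

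This raises four questions. (1) How large, and how small, can the schedule make the influence of a given agent? (2) Which schedules are extremal? (3) What happens if the weights also vary in time? (4) Can the extreme outcomes be computed efficiently? These are optimization problems over products of non-commuting matrices of unbounded length, and for general stochastic matrices such problems are undecidable~\cite{BC}.

We answer them for \emph{non-overshooting} updates, which do not reverse the order of the two states involved. This class contains standard gossip, every rule in which agents keep at least half of the weight on themselves, and every pairwise exchange generated by a continuous-time flow. The graph and the ratios of the weights are arbitrary.

Our main result gives the exact infimum and supremum of each $p_i$. They are produced by at most $n-1$ rounds of an algorithm that solves a linear program and contracts a cycle, where $n$ is the number of agents. They are approached by nested schedules, in which each contracted group of agents reaches internal agreement on a fast time scale and acts as a single agent on the next one. To show that no schedule does better, we build a submodular function from the contracted cycles and prove that its base polytope is invariant under every update. The same algorithm answers question~(3) when the ratios of reciprocal weights vary in prescribed intervals. The answer to question~(4) has two sides: the extremes of one agent's influence are computable in polynomial time, whereas the extreme consensus value from a general initial state is NP-hard to compute.

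We now compare these results with earlier work. The notion of holonomy was developed further in~\cite{BBB,BB}, where suitable weights and schedules are shown to give a finite or prescribed set of limits. For random schedules, the expected influence of forceful agents is studied in~\cite{AOP}. For continuous-time dynamics with \emph{constant} rates and prescribed ratios, the matrix-tree theorem bounds the stationary vector by those of the spanning trees; see Maes and Neto\v{c}n\'y~\cite{MN} and Liang, De Los Rios and Busiello~\cite{LDB}. Such bounds fail under switching: in Example~\ref{ex:windmill}, every tree gives each agent an influence of order $1/n$, while schedules can push it above $1/2$ or down to about $2^{-n}$.

The closest result that does allow switching is due to Hendrickx and Tsitsiklis~\cite{HT}. When all ratios are bounded by one constant, they show that a geometrically weighted sum of the sorted states is monotone. Such a sum is the support function of our polytope in the uniform case of Corollary~\ref{cor:uniform}, and we find that the resulting bounds on influence are sharp on every connected graph. We know of no earlier exact result for general ratios.

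H\"aggstr\"om and Hirscher~\cite{HH} maximize the \emph{transient} state of a node under symmetric averaging and prove that problem NP-hard. Like them, we treat the complete leveling of a set of nodes as a single move. The hardness of deciding whether consensus occurs at all is studied in~\cite{BO}. Finally, contracting an extremal cycle and repeating is a device familiar from optimum branchings~\cite{Ed67} and max-balancing~\cite{SS}, although the quantities we update are different.

Section~\ref{sec:main} presents the algorithm and the theorems, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:end} lists what remains open.

\medskip
\noindent{\bf Notations and conventions.}
Throughout, $G=(V,E)$ is a simple connected graph with $V=\{1,\dots,n\}$ and $n\ge2$. The digraph $\vec G=(V,\vec E)$ has two directed edges $ij$ and $ji$ for each edge $(i,j)$ of $G$. Cycles in a digraph may have length two. We write $\Delta^{n-1}$ for the set of probability vectors, $\bfo_S$ for the indicator vector of $S\subseteq V$, $\bfo=\bfo_V$, and $p(S)=p^\top\bfo_S$. Inequalities between vectors, and the positive and negative parts $y^\pm\ge0$ of a vector $y$, are taken entrywise.

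For a real function $F$ on the subsets of $V$, let
\[
\partial_iF(S):=F(S\cup\{i\})-F(S\setminus\{i\}).
\]
The function $F$ is \emph{nondecreasing} if all these differences are nonnegative. It is \emph{submodular} if $\partial_iF(S)\ge\partial_iF(T)$ whenever $S\subseteq T$.

\section{Main Results}\label{sec:main}

\subsection{Local stochastic matrices and the limit set}

We use the model of~\cite{CBL}. Each edge $(i,j)$ has weights $a_{ij},a_{ji}\in(0,1)$. Its \emph{local stochastic matrix} $A_{ij}=A_{ji}$ changes only the entries $i$ and $j$ of a state $x\in\R^n$:
\[
(A_{ij}x)_i=x_i+a_{ij}(x_j-x_i),\qquad (A_{ij}x)_j=x_j+a_{ji}(x_i-x_j).
\]
The difference $x_i-x_j$ is thus multiplied by $1-a_{ij}-a_{ji}$.

\begin{Definition}
A local stochastic matrix is {\bf non-overshooting} if $a_{ij}+a_{ji}\le1$.
\end{Definition}

The \emph{ratio} of $ij\in\vec E$ is $r_{ij}:=a_{ij}/a_{ji}$. The matrices are \emph{holonomic} if the product of the ratios along every cycle of $\vec G$ equals one.

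A \emph{schedule} is an infinite sequence $\gamma=e_1e_2\cdots$ of edges in which the edges that occur infinitely often connect $V$. These are the infinite spanning sequences of~\cite{CBL}. We need three facts from that paper.
\begin{itemize}
\item[(F1)] For every schedule $\gamma$, the product $A_{e_t}\cdots A_{e_1}$ converges to $\bfo p_\gamma^\top$ for some $p_\gamma\in\Delta^{n-1}$. This is the first part of the proof of \cite[Theorem~1]{CBL}, which does not use holonomy.
\item[(F2)] If the matrices are holonomic, as they always are on a tree, then $p_\gamma$ is the unique probability vector with $p_j=r_{ij}p_i$ for all $ij\in\vec E$ \cite[Theorems~1 and~3]{CBL}.
\item[(F3)] In any product of local stochastic matrices whose nonzero entries are at least $\underline a$, every diagonal entry is at least $\underline a^{\,n-1}$ \cite[Proposition~11]{CBL}. The proof allows several matrices per edge: the least positive entry of a column can decrease only when the support of the column grows, and it then retains at least a fraction $\underline a$ of its value.
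\end{itemize}
Our object of study is the \emph{limit set}
\[
\cL:=\{p_\gamma\mid\gamma\text{ is a schedule}\}.
\]
To cover time-varying weights as well, we let the algorithm accept slightly more general data than the ratios of fixed matrices.

\begin{Definition}
A family $r=(r_{ij})_{ij\in\vec E}$ of positive numbers is {\bf admissible} if $r_{ij}r_{ji}\le1$ for every edge and the product of the $r_{ij}$ along some cycle of $\vec G$ is less than one.
\end{Definition}

The ratios of non-holonomic matrices are admissible, because reversing a cycle inverts its product.

\subsection{Statement of the main results}

\subsubsection{The extremes of an agent's influence}

The algorithm maintains a partition of $V$ into blocks and two numbers $\ell_i,u_i$ for each node. Two distinct blocks are \emph{adjacent} if an edge joins them.

\medskip
\noindent{\bf Algorithm 1.} Construction of $\ell$ and $u$ from an admissible family $r$:
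\begin{description}
\item[Step 1:] Start with singleton blocks and $\ell_i=u_i=1$ for all $i$.
\item[Step 2:] For each ordered pair $(C,D)$ of adjacent blocks, set
\[
\rho_{CD}:=\min\{r_{ij}\ell_i/u_j\mid ij\in\vec E,\ i\in C,\ j\in D\}.
\]
Find the entrywise largest vector $z$, indexed by the blocks, such that
\begin{equation}\label{eq:LP}
z_C\le1+\rho_{CD}\,z_D\quad\text{for all adjacent }C,D.
\end{equation}
\item[Step 3:] Choose a cycle $C_1C_2\cdots C_kC_1$ of $k\ge2$ distinct blocks along which~\eqref{eq:LP} holds with equality. Let $H$ be the product of the $\rho$'s along it, and let $Z:=1/(1-H)$. For each $s$ and each $i\in C_s$, update
\begin{equation}\label{eq:update}
u_i\leftarrow \frac{Z}{z_{C_s}}\,u_i,\qquad \ell_i\leftarrow\frac{Z-1}{z_{C_s}-1}\,\ell_i .
\end{equation}
Merge $C_1,\dots,C_k$ into one block. If more than one block remains, return to Step~2.
\end{description}

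Section~\ref{ssec:alg} shows that every step can be carried out. Our main result is the following.

\begin{Theorem}\label{th:range}
Let $G$ be connected, and let the matrices $A_{ij}$ be non-overshooting and not holonomic. Let $\ell,u$ be the output of Algorithm~1 on their ratios. Then, for every agent $i$,
\[
\inf_{p\in\cL}p_i=\ell_i\qquad\text{and}\qquad\sup_{p\in\cL}p_i=u_i .
\]
\end{Theorem}

In particular, the extremes depend on the weights only through their ratios. Together with (F2), the theorem covers all non-overshooting weights.

\begin{Example}
Take a triangle with $r_{12}=r_{23}=r_{31}=\frac12$, and attach node $4$ to node $1$ with $r_{14}=1$. The first round finds $z=(2,2,2,3)$ and contracts the triangle, leaving $\ell_i=\frac17$ and $u_i=\frac47$ on it. The second round finds $z=(\frac{32}{21},\frac{11}3)$ and $H=\frac14$. The extremes are $\frac1{11}$ and $\frac12$ for agents $1,2,3$, and $\frac18$ and $\frac4{11}$ for agent $4$. Gossiping on a single spanning tree gives only $p_1\in\{\frac18,\frac29,\frac4{11}\}$.
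\end{Example}

\begin{Remark}
If overshooting is allowed, our proof still gives $\inf p_i\le\ell_i$ and $\sup p_i\ge u_i$, but equality can fail. On the triangle above, without node $4$, let $a_{13}=0.9$ and $a_{31}=0.45$. Activate $(1,3)$ once and then alternate the other two edges. By (F2), $p_3=(4\cdot0.9+0.55)/7$, which exceeds $u_3=4/7$.
\end{Remark}

\subsubsection{An invariant polytope}

Fix a run of Algorithm~1. We call every block that appears in it, including $V$, a \emph{cluster}. If $U$ is formed from the cycle $C_1\cdots C_kC_1$, we call the $C_s$ its \emph{children}, index them modulo $k$, and write $H_U,Z_U$ for the numbers in Step~3. For a cluster $C\ne V$, we write $z_C$ for its value \emph{in the round in which $C$ is merged}, unless another round is specified.

Define set functions recursively. Let $M_{\{i\}}(S)$ be $1$ if $i\in S$ and $0$ otherwise, and let
\begin{equation}\label{eq:M}
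M_U(S):=Z_U\left[1-\prod_{s=1}^k\left(1-\frac{M_{C_s}(S)}{z_{C_s}}\right)\right].
\end{equation}
Put $M:=M_V$ and
\[
Q:=\{p\in\Delta^{n-1}\mid p(S)\le M(S)\text{ for all }S\subseteq V\}.
\]
For an ordering $\sigma$ of a cluster $U$, define $q^\sigma\in\R^U$ by $q^\sigma_i:=\partial_iM_U(S_i)$, where $S_i$ is the set of nodes that precede $i$.

\begin{Definition}
The ordering of a singleton is {\bf compatible}. An ordering of a larger cluster is compatible if, for some $s$, it lists the children $C_s,C_{s+1},\dots,C_{s+k-1}$ one after another, each in a compatible ordering.
\end{Definition}

By induction, each node of a cluster comes first in some compatible ordering and last in some compatible ordering.

\begin{Theorem}\label{th:polytope}
Under the assumptions of Theorem~\ref{th:range}, $M$ is submodular and $\cL\subseteq Q$. For every compatible ordering $\sigma$ of $V$, the vector $q^\sigma$ lies in the closure of $\cL$, and
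\[
\sup_{p\in\cL}p^\top x=(q^\sigma)^\top x
\]
for every initial state $x$ that is nonincreasing along $\sigma$.
\end{Theorem}

The function $M$ is itself the value of a control problem for a voter model~\cite{HL}. Let $S$ be the set of agents who hold a given opinion. While $S\ne\emptyset,V$, a controller who observes the process picks $ij\in\vec E$ with $i\in S$ and $j\notin S$. The set then becomes $S\cup\{j\}$ with probability $1/(1+r_{ij})$, and $S\setminus\{i\}$ otherwise.

\begin{Theorem}\label{th:voter}
For every admissible $r$ and every $S\subseteq V$, the largest probability with which the controller can reach $V$ from $S$ is $M(S)$. It is attained by a rule that depends only on the current set.
\end{Theorem}

Hence $M$ and $Q$ do not depend on the cycles chosen in Step~3. In one case they have a closed form.

\begin{Corollary}\label{cor:uniform}
Let $r$ be admissible and $\theta:=\min r_{ij}<1$. If the directed edges with $r_{ij}=\theta$ form a strongly connected digraph on $V$, then
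\[
M(S)=\frac{1-\theta^{|S|}}{1-\theta^n},\qquad \ell_i=\frac{\theta^{n-1}(1-\theta)}{1-\theta^n},\qquad u_i=\frac{1-\theta}{1-\theta^n}.
\]
\end{Corollary}

\begin{Example}\label{ex:windmill}
Let $G$ consist of triangles that share one node, with non-overshooting weights whose ratio is $\frac12$ on each edge going around each triangle. In any spanning tree, every node is within distance two of the center, so (F2) gives $\frac1{16n}\le p_i\le\frac{16}n$. Over all schedules, the extremes of $p_i$ are $1/(2^n-1)$ and $2^{n-1}/(2^n-1)$.
\end{Example}

\subsubsection{Time-varying weights}

Consider the system
\begin{equation}\label{eq:ct}
\dot x_i=\sum_{j:\,ij\in\vec E}a_{ij}(t)(x_j-x_i),\qquad a_{ij}(t)\ge r_{ij}\,a_{ji}(t)\ \text{ for all }ij\in\vec E,
\end{equation}
with nonnegative, locally integrable rates. Any number of edges may be active at once, and on an active edge the ratio $a_{ij}(t)/a_{ji}(t)$ may vary within $[r_{ij},1/r_{ji}]$.

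\begin{Theorem}\label{th:ct}
Let $r$ be admissible. If the transition matrix of~\eqref{eq:ct} converges to $\bfo p^\top$, then $p\in Q$. The infimum and supremum of $p_i$, over all rates for which this convergence holds, are $\ell_i$ and $u_i$.
\end{Theorem}

The choice $r_{ij}=1/K<1$ for all $ij$ gives the type-symmetric systems of~\cite{HT}. By Corollary~\ref{cor:uniform}, their extremes of influence are the same on every connected graph with $n$ nodes. The choice $r_{ij}r_{ji}=1$ is the setting of~\cite{MN,LDB}, now with time-dependent rates.

\subsubsection{Complexity}

The influence $p_i$ is the consensus value reached from the initial state $\bfo_{\{i\}}$. The last theorem shows that, unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{th:range} has no equally efficient analogue for all initial states.

\begin{Theorem}\label{th:complexity}
\begin{enumerate}
\item[(i)] For rational weights satisfying the assumptions of Theorem~\ref{th:range}, the numbers $\ell_i$ and $u_i$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the length of the input.
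\item[(ii)] Computing $\sup_{p\in\cL}p^\top x$ to within $2^{-3n-3}$ is NP-hard, even when $\{a_{ij},a_{ji}\}=\{\frac13,\frac23\}$ on every edge and $x\in\{-2,-1,0,1,2\}^n$.
\end{enumerate}
\end{Theorem}

\section{Analysis and Proofs of Theorems}\label{sec:proofs}

In Sections~\ref{ssec:alg}--\ref{ssec:schedules}, $r$ is an arbitrary admissible family.

\subsection{Algorithm 1 and its clusters}\label{ssec:alg}

We call a pair $(C,D)$ \emph{tight} if~\eqref{eq:LP} holds for it with equality.

\begin{Lemma}\label{lem:welldefined}
In every round, \eqref{eq:LP} has an entrywise largest solution $z$, all entries of $z$ exceed one, and a tight cycle exists. Along any tight cycle,
\begin{equation}\label{eq:H}
H=\prod_{s=1}^k\left(1-\frac1{z_{C_s}}\right)\in(0,1).
\end{equation}
\end{Lemma}

\begin{proof}
We use induction on the rounds. We also prove that $0<\ell_i\le u_i$, and that $\ell_i<u_i$ when the block of $i$ is not a singleton.

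Some cycle of blocks has $\rho$-product less than one. In the first round this is admissibility. In a later round, take an edge $ij$ from a non-singleton block $C$ to another block $D$. Then $\rho_{CD}\rho_{DC}\le r_{ij}r_{ji}\ell_i\ell_j/(u_iu_j)<1$.

Chaining~\eqref{eq:LP} around this cycle bounds the entries of a solution on the cycle from above. Since $G$ is connected, all entries are then bounded above. The solution set is closed, contains $\bfo$, and is stable under entrywise maxima. It therefore has a largest element $z\ge\bfo$, namely the maximizer of $\sum_Cz_C$.

Every block $C$ has a tight pair $(C,D)$, since otherwise $z_C$ could be increased. Hence $z_C>1$, and following tight pairs leads to a cycle. On a tight cycle we have $\rho_{C_sC_{s+1}}=(z_{C_s}-1)/z_{C_{s+1}}$, which gives~\eqref{eq:H}. Finally, for $i\in C_s$, the update~\eqref{eq:update} keeps $\ell_i,u_i$ positive and multiplies $\ell_i/u_i$ by $\prod_{t\ne s}(1-1/z_{C_t})<1$.
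\end{proof}

Write $\ell_i^C,u_i^C$ for the values of $\ell_i,u_i$ while the cluster $C\ni i$ is a block. If $C$ is a child of $U$, then~\eqref{eq:update} reads
\begin{equation}\label{eq:conserved}
\frac{u_i^U}{Z_U}=\frac{u_i^C}{z_C},\qquad\frac{\ell_i^U}{Z_U-1}=\frac{\ell_i^C}{z_C-1}.
\end{equation}
For consecutive children $C_s,C_{s+1}$ of a cluster, fix an edge $i_sj_s\in\vec E$ that attains the minimum defining $\rho_{C_sC_{s+1}}$.

The next proposition records the two consequences of choosing the \emph{largest} solution in Step~2 that the rest of the proof needs.

\begin{Proposition}\label{prop:monotone}
\begin{enumerate}
\item[(a)] If $C,D$ are distinct children of a cluster, and $ij\in\vec E$ has $i\in C$ and $j\in D$, then
\begin{equation}\label{eq:feasible}
\frac{u_j^D}{z_D}\le r_{ij}\,\frac{\ell_i^C}{z_C-1}.
\end{equation}
Equality holds for the edges $i_sj_s$.
\item[(b)] Every non-singleton cluster $U\ne V$ satisfies $Z_U\le z_U$.
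\end{enumerate}
\end{Proposition}

\begin{proof}
In any round, a vector with entries greater than one solves~\eqref{eq:LP} if and only if it satisfies~\eqref{eq:feasible} on all edges between distinct blocks. A pair is tight if and only if equality holds on its minimizing edges. This proves (a).

Suppose $U\neq V$ has just been formed. Give $U$ the value $Z_U>1$, and let the other blocks keep their values from the round just completed. By~\eqref{eq:conserved}, neither side of~\eqref{eq:feasible} changes on any edge that still joins distinct blocks. This vector therefore solves~\eqref{eq:LP} in the next round, and the largest solution dominates it. So the first value of a new block $U$ is at least $Z_U$, and the value of a surviving block never decreases from one round to the next. This proves (b).
\end{proof}

\subsection{Submodularity and invariance}

By~\eqref{eq:M}, \eqref{eq:H} and induction, $M_U(S)$ depends only on $S\cap U$ and increases strictly with it, from $M_U(\emptyset)=0$ to $M_U(U)=1$. If $i$ lies in the child $C$ of $U$, only one factor in~\eqref{eq:M} involves $i$, so
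\begin{equation}\label{eq:marginal}
\partial_iM_U(S)=\frac{Z_U}{z_C}\prod_{C_t\ne C}\left(1-\frac{M_{C_t}(S)}{z_{C_t}}\right)\partial_iM_C(S).
\end{equation}
Equivalently,
\begin{equation}\label{eq:chain}
\frac{\partial_iM_U(S)}{Z_U-M_U(S)}=\frac{\partial_iM_C(S)}{z_C-M_C(S)}.
\end{equation}
For $S=\emptyset$ and $S=V$, these are the recursions~\eqref{eq:conserved}. Hence
\begin{equation}\label{eq:ends}
\partial_iM_U(\emptyset)=u_i^U,\qquad\partial_iM_U(V)=\ell_i^U\qquad(i\in U).
\end{equation}
In particular, these numbers lie in $(0,1]$.

\begin{Lemma}\label{lem:submodular}
The functions $M_U$, and the functions $f_U:=-\log(1-M_U/z_U)$ for $U\ne V$, are nondecreasing and submodular.
\end{Lemma}

\begin{proof}
We use a standard fact: if $g$ is nondecreasing and submodular, and $\psi$ is a nondecreasing concave function, then $\psi\circ g$ is nondecreasing and submodular. Indeed, when $S\not\ni i$ grows, the interval $[g(S),g(S\cup\{i\})]$ starts further to the right and gets no longer, so the increment of $\psi$ over it cannot grow.

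The lemma is clear for singletons. Suppose it holds for the children of $U$, and let $g:=\sum_sf_{C_s}$. Then $M_U=Z_U(1-e^{-g})$, so the fact applies to $M_U$. If $U\ne V$, put $\kappa:=Z_U/z_U$. Then $f_U=\psi\circ g$, where
\[
\psi(y)=-\log(1-\kappa+\kappa e^{-y}),\qquad\psi'(y)=\frac{\kappa}{\kappa+(1-\kappa)e^y}.
\]
Proposition~\ref{prop:monotone}(b) gives $\kappa\le1$, so $\psi$ is increasing and concave.
\end{proof}

Lemma~\ref{lem:submodular} lets us extend~\eqref{eq:feasible} from one inequality per directed edge to one for every set that the edge leaves.

\begin{Proposition}\label{prop:edge}
If $ij\in\vec E$, $i\in S$ and $j\notin S$, then
\begin{equation}\label{eq:edge}
\partial_jM(S)\le r_{ij}\,\partial_iM(S).
\end{equation}
For every $S\ne\emptyset,V$, equality holds for at least one such edge.
\end{Proposition}

\begin{proof}
Let $U$ be the smallest cluster containing $i$ and $j$, and let $C\ni i$ and $D\ni j$ be its children. Applying~\eqref{eq:marginal} to the clusters above $U$ shows that $\partial_iM(S)$ and $\partial_jM(S)$ are the same positive multiple of $\partial_iM_U(S)$ and $\partial_jM_U(S)$. It thus suffices to prove~\eqref{eq:edge} for $M_U$.

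Since $i\in S$, equations~\eqref{eq:chain} and~\eqref{eq:ends} and the submodularity of $f_C$ give
\[
\frac{\partial_iM_U(S)}{Z_U-M_U(S)}=e^{\partial_if_C(S)}-1\ \ge\ e^{\partial_if_C(V)}-1=\frac{\ell_i^C}{z_C-1}.
\]
Since $j\notin S$, we likewise have
\[
\frac{\partial_jM_U(S)}{Z_U-M_U(S)}=1-e^{-\partial_jf_D(S)}\ \le\ 1-e^{-\partial_jf_D(\emptyset)}=\frac{u_j^D}{z_D}.
\]
Now~\eqref{eq:feasible} yields~\eqref{eq:edge}.

Given $S\ne\emptyset,V$, take a minimal cluster that meets both $S$ and its complement. Each of its children lies inside $S$ or outside $S$, and both kinds occur. The children form a cycle, so $C_s\subseteq S$ and $C_{s+1}\cap S=\emptyset$ for some $s$. For the edge $i_sj_s$, the two displayed inequalities and~\eqref{eq:feasible} are all equalities.
\end{proof}

We recall the greedy theorem of Edmonds~\cite{Ed70}. It applies because $M$ is nondecreasing and submodular, with $M(\emptyset)=0$ and $M(V)=1$. It states that $q^\sigma\in Q$ for every ordering $\sigma$ of $V$, and that $q^\sigma$ maximizes $p^\top x$ over $Q$ whenever $x$ is nonincreasing along $\sigma$. In particular, $Q$ is nonempty.

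\begin{Proposition}\label{prop:invariant}
Let $A$ be a non-overshooting local stochastic matrix on an edge $(i,j)$, whose weights satisfy $a_{ij}\ge r_{ij}a_{ji}$ and $a_{ji}\ge r_{ji}a_{ij}$. Then $A^\top Q\subseteq Q$.
\end{Proposition}

\begin{proof}
Let $p\in Q$. The vector $A^\top p$ is a probability vector, and we must show that $p^\top A\bfo_S\le M(S)$. If $S$ contains both or neither of $i$ and $j$, then $A\bfo_S=\bfo_S$. Otherwise we may assume, by symmetry, that $i\in S$ and $j\notin S$. Then
\[
A\bfo_S=(1-a_{ij}-a_{ji})\bfo_S+a_{ij}\bfo_{S\setminus\{i\}}+a_{ji}\bfo_{S\cup\{j\}}.
\]
The coefficients are nonnegative because $A$ is non-overshooting. Hence, by~\eqref{eq:edge},
\[
p^\top A\bfo_S\le M(S)-a_{ij}\partial_iM(S)+a_{ji}\partial_jM(S)\le M(S).\qedhere
\]
\end{proof}

\subsection{Nested schedules}\label{ssec:schedules}

For each $ij\in\vec E$, fix a local stochastic matrix $A^{ij}$ on the edge $(i,j)$ whose weights satisfy $a_{ij}/a_{ji}=r_{ij}$. In the setting of Theorem~\ref{th:range}, we take $A^{ij}=A^{ji}=A_{ij}$.

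For $U\subseteq V$, let $\cP_U$ be the closure of the set of finite products, including the empty one, of the matrices $A^{ij}$ with $i,j\in U$. This set is compact and closed under multiplication. Each of its elements consists of a stochastic block on $U$ and the identity outside $U$. We say that $P\in\cP_U$ \emph{levels $U$ with weights $q$} if that block is $\bfo q^\top$.

The following observation turns groups of agents into single agents.

\begin{Lemma}\label{lem:composite}
Let $C,D$ be disjoint, let $ij\in\vec E$ with $i\in C$ and $j\in D$, and let $a_{ij},a_{ji}$ be the weights of $A^{ij}$. Suppose $P$ levels $C$ with weights $q$, and $P'$ levels $D$ with weights $q'$, where $q_i,q'_j>0$. On states that are constant on $C$ and on $D$, the matrix $PP'A^{ij}$ acts on the two constants as a local stochastic matrix with weights $a_{ij}q_i$ and $a_{ji}q'_j$. Its ratio from $C$ to $D$ is $r_{ij}q_i/q'_j$.
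\end{Lemma}

\begin{proof}
Let the constants be $\alpha$ on $C$ and $\beta$ on $D$. The matrix $A^{ij}$ adds $a_{ij}(\beta-\alpha)$ to entry $i$ and $a_{ji}(\alpha-\beta)$ to entry $j$. After leveling, the constants are $\alpha+a_{ij}q_i(\beta-\alpha)$ and $\beta+a_{ji}q'_j(\alpha-\beta)$.
\end{proof}

\begin{Proposition}\label{prop:attain}
For every cluster $U$ and every compatible ordering $\sigma$ of $U$, some $P^\sigma\in\cP_U$ levels $U$ with weights $q^\sigma$. In particular, for each $i\in U$, the cluster can be leveled with weight $u_i^U$ on $i$, and also with weight $\ell_i^U$ on $i$.
\end{Proposition}

\begin{proof}
The second statement follows from the first and~\eqref{eq:ends}, by putting $i$ first or last. We prove the first by induction. For a singleton, the identity matrix works. Otherwise, relabel the children cyclically so that $\sigma$ lists $C_1,\dots,C_k$ in compatible orderings $\sigma_1,\dots,\sigma_k$.

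For $s<k$, apply Lemma~\ref{lem:composite} to the edge $i_sj_s$. By the induction hypothesis, we may level $C_s$ with weight $\ell_{i_s}^{C_s}$ on $i_s$, and $C_{s+1}$ with weight $u_{j_s}^{C_{s+1}}$ on $j_s$. We obtain $B_s\in\cP_U$ that acts as a gossip between $C_s$ and $C_{s+1}$ with ratio
\[
\rho_{C_sC_{s+1}}=(z_{C_s}-1)/z_{C_{s+1}}.
\]
On states that are constant on each child, $B_1,\dots,B_{k-1}$ thus define a gossip process on a path. Put
\[
\lambda_s:=\frac{Z_U}{z_{C_s}}\prod_{t<s}\left(1-\frac1{z_{C_t}}\right).
\]
Then $\lambda_{s+1}/\lambda_s=\rho_{C_sC_{s+1}}$, and the sum of the $\lambda_s$ telescopes to $Z_U(1-H_U)=1$. By (F2), the powers of $B_{k-1}\cdots B_1$ drive the constants $y_1,\dots,y_k$ to the common value $\sum_s\lambda_sy_s$.

Let $B\in\cP_U$ be an accumulation point of these powers, and set $P^\sigma:=BP^{\sigma_1}\cdots P^{\sigma_k}$. This matrix levels $U$ with weight $\lambda_sq_i^{\sigma_s}$ on each $i\in C_s$. That weight equals $q_i^\sigma$, by~\eqref{eq:marginal} applied to the set of predecessors of $i$.
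\end{proof}

\subsection{Proofs of Theorems~\ref{th:range}, \ref{th:polytope}, \ref{th:voter} and~\ref{th:ct}}

\begin{proof}[Proof of Theorems~\ref{th:range} and~\ref{th:polytope}]
Submodularity is Lemma~\ref{lem:submodular}. Fix $q\in Q$ and a schedule $\gamma$. By Proposition~\ref{prop:invariant}, the vectors $(A_{e_t}\cdots A_{e_1})^\top q$ lie in $Q$. By (F1), they converge to $p_\gamma$. Hence $\cL\subseteq Q$.

Let $\sigma$ be a compatible ordering of $V$. Proposition~\ref{prop:attain} gives finite products $P_N$ that converge to $\bfo(q^\sigma)^\top$. Run the edges of $P_N$ first, and then a fixed schedule $\gamma$. The resulting limit vector is $P_N^\top p_\gamma$, which tends to $q^\sigma$. So $q^\sigma$ lies in the closure of $\cL$, and the greedy theorem gives the formula for the supremum. This proves Theorem~\ref{th:polytope}.

By~\eqref{eq:ends}, every $p\in Q$ satisfies
\[
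\ell_i=1-M(V\setminus\{i\})\le p_i\le M(\{i\})=u_i.
\]
The two bounds equal $q_i^\sigma$ for compatible orderings in which $i$ is last and first, respectively. This proves Theorem~\ref{th:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:voter}]
Let $S_t$ be the controlled process. When the edge $ij$ is chosen at $S$, the expected change of $M$ is
\[
\frac{\partial_jM(S)-r_{ij}\partial_iM(S)}{1+r_{ij}}\le0.
\]
So $M(S_t)$ is a nonnegative supermartingale, and $V$ is reached with probability at most $M(S_0)$.

If the controller always chooses an edge with equality in~\eqref{eq:edge}, then $M(S_t)$ is a bounded martingale and converges almost surely. Since $M$ is strictly increasing, every step before absorption changes it by at least a fixed positive amount. The process is therefore absorbed at $\emptyset$ or $V$, and the latter has probability $M(S_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
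The function $(1-\theta^{|S|})/(1-\theta^n)$ increases strictly from $0$ to $1$. It satisfies~\eqref{eq:edge}, with equality whenever $r_{ij}=\theta$. By strong connectivity, such an edge leaves every $S\ne\emptyset,V$. The preceding proof then shows that this function is the value of the control problem, so it equals $M$. The formulas for $\ell_i$ and $u_i$ follow from~\eqref{eq:ends}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ct}]
Write~\eqref{eq:ct} as $\dot x=\sum_{e\in E}L_e(t)x$, where $L_e$ contains the two rates of the edge $e$. For constant rates, the transition matrix over a time $h$ is
\[
\lim_{N\to\infty}\Big(\prod_{e\in E}(I+hL_e/N)\Big)^N .
\]
For large $N$, each factor is the identity or satisfies the assumptions of Proposition~\ref{prop:invariant}. So the transpose of the transition matrix preserves $Q$, and the same holds for piecewise constant rates.

On a bounded interval, general rates are the $L^1$-limit of their averages over finer and finer partitions. These averages satisfy the linear constraints in~\eqref{eq:ct}, and their transition matrices converge by Gr\"onwall's inequality. Hence $Q$ is preserved in general, and $p\in Q$ follows as in the proof of Theorem~\ref{th:polytope}. In particular, $\ell_i\le p_i\le u_i$.

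For sharpness, let $A^{ij}$ be the transition matrix obtained by activating only $(i,j)$, for unit time, with rates $a_{ij}=r_{ij}$ and $a_{ji}=1$. These rates are allowed because $r_{ij}r_{ji}\le1$, and $A^{ij}$ is a local stochastic matrix with ratio $r_{ij}$. Run a finite product that approximates $P^\sigma$ from Proposition~\ref{prop:attain}, and then use constant positive allowed rates on all edges. The transition matrix converges to a rank-one matrix, and the limit vectors approach $q^\sigma$. Putting $i$ first or last in $\sigma$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:complexity}(i)}

Step~2 is a linear program, and there are at most $n-1$ rounds. What has to be controlled is the growth of the numbers from round to round. We will round them in such a way that the computation is an exact run on a nearby input.

Let $\eta:=2^{-n-b}$. For each directed edge between distinct blocks, store a number $\tilde r_{ij}$ and use it in Step~2 in place of $r_{ij}\ell_i/u_j$. Start with $\tilde r_{ij}=(1-\eta)r_{ij}$. After each round, if $i$ and $j$ are still in distinct blocks, multiply $\tilde r_{ij}$ by the factor by which $\ell_i/u_j$ has changed. Then round it \emph{up} to a binary floating-point number with $O(n+b)$ significant bits and relative error at most $\eta/(2n)$. All other operations are exact.

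The rounding factors applied to one edge multiply to at most $e^{\eta/2}$, and $(1-\eta)e^{\eta/2}<1$. So $\tilde r_{ij}\tilde r_{ji}<1$ as long as $\ell\le u$, and the proof of Lemma~\ref{lem:welldefined} shows that the rounded run is well defined. Let $r'_{ij}$ be $(1-\eta)r_{ij}$ times all the rounding factors ever applied to $\tilde r_{ij}$. Then $(1-\eta)r_{ij}\le r'_{ij}<r_{ij}$, so $r'$ is admissible.

We claim that the merges and updates performed are those of an exact run on $r'$. Suppose this holds before a given round. In that round, $\tilde r_{ij}\le r'_{ij}\ell_i/u_j$. Equality holds on the edges between the blocks being merged, since these edges are never rounded again. Hence the computed vector $z$ solves the exact system~\eqref{eq:LP} for $r'$ and is tight on the chosen cycle. The largest exact solution $z'$ satisfies $z'\ge z$, and chaining~\eqref{eq:LP} around the cycle gives $z'_{C_s}-z_{C_s}\le H(z'_{C_s}-z_{C_s})$. Thus $z'=z$ on the cycle, which proves the claim.

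Apply Proposition~\ref{prop:attain} to $r'$, giving $A^{ij}$ the weights $r'_{ij}/(1+r'_{ij})$ and $1/(1+r'_{ij})$. Every intermediate $\ell_i$ and $u_i$ is then a diagonal entry of a limit of products, so by (F3) its logarithm is polynomially bounded. The stored numbers $\tilde r_{ij}$ therefore have polynomial length. Each linear program is solved exactly in polynomial time, and each output is a product of at most $n-1$ factors of polynomial length.

It remains to compare the outputs for $r$ and $r'$. Fix a rule for the voter model that depends only on the current set. The resulting chain is absorbed almost surely. By the forest formula for exit probabilities \cite[Chapter~6, Lemma~3.3]{FW}, its probability of reaching $V$ is a quotient of two sums, in which every term is a product of one transition probability out of each transient state. The denominators $1+r_{ij}$ cancel. What remains is a quotient of polynomials in $r$ with nonnegative coefficients and degree less than $2^n$.

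Passing from $r$ to $r'$ multiplies each of these polynomials by a factor in $[(1-\eta)^{2^n},1]$. The probability therefore changes by at most $2^n\eta=2^{-b}$. By Theorem~\ref{th:voter}, the same bound holds for each $M(S)$, and hence for $u_i=M(\{i\})$ and $\ell_i=1-M(V\setminus\{i\})$. \qed

\subsection{Proof of Theorem~\ref{th:complexity}(ii)}

In this subsection, $G$ carries a strongly connected orientation, and each arc $i\to j$ has weights $a_{ij}=\frac13$ and $a_{ji}=\frac23$. A gossip then gives both endpoints the same value, which is a combination of their old values with coefficients $\frac13$ and $\frac23$. By Corollary~\ref{cor:uniform} and the greedy theorem,
\[
\Phi(x):=\max_{p\in Q}p^\top x=\sum_{m=1}^n\omega_mx_{[m]},\qquad\omega_m:=\frac{2^{n-m}}{2^n-1},
\]
where $x_{[1]}\ge\dots\ge x_{[n]}$ are the sorted entries of $x$. Every permutation of $\omega$ lies in $Q$. By Proposition~\ref{prop:invariant}, $\Phi$ does not increase along a trajectory, and it converges to the consensus value.

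We will show that it is hard to decide whether the total decrease of $\Phi$ can be made arbitrarily small. The first lemma describes moves that cause no decrease. Call a set of nodes \emph{strong} if the arcs inside it make it strongly connected; singletons are strong.

\begin{Lemma}\label{lem:merge}
Let $C,D$ be disjoint strong sets joined by arcs in both directions. Suppose $x$ equals $\alpha$ on $C$ and $\beta\le\alpha$ on $D$, and no entry of $x$ lies strictly between $\beta$ and $\alpha$. Then there is $P\in\cP_{C\cup D}$ such that $Px$ is constant on the strong set $C\cup D$ and $\Phi(Px)=\Phi(x)$.
\end{Lemma}

\begin{proof}
Take an arc $i\to j$ from $C$ to $D$. Apply Corollary~\ref{cor:uniform} and Proposition~\ref{prop:attain} to the subgraphs induced by $C$ and $D$. They show that $C$ can be leveled with weight $1/(2^{|C|}-1)$ on $i$, and $D$ with weight $2^{|D|-1}/(2^{|D|}-1)$ on $j$; for singletons this is trivial. Lemma~\ref{lem:composite} gives a gossip between $C$ and $D$ with ratio
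\[
\rho=\frac{1-2^{-|D|}}{2^{|C|}-1}.
\]
An accumulation point $P$ of its powers gives $C\cup D$ the value $(\alpha+\rho\beta)/(1+\rho)$.

Some ordering in which $C$ is immediately followed by $D$ sorts both $x$ and $Px$. In this ordering, the total $\omega$-weight of $D$ is $\rho$ times that of $C$. Hence $\Phi$ is unchanged.
\end{proof}

In contrast, a gossip across the value of a third node does decrease $\Phi$.

\begin{Lemma}\label{lem:loss}
If $(i,j)\in E$ and $x_i>x_m>x_j$, then
\[
\Phi(x)-\Phi(A_{ij}x)\ge2^{-n}\min\{x_i-x_m,\ x_m-x_j\}.
\]
\end{Lemma}

\begin{proof}
The entries $i$ and $j$ of $A_{ij}x$ are equal, so we can sort $A_{ij}x$ with $i$ immediately before $j$. Let $q$ be the corresponding permutation of $\omega$. Then $q_i=2q_j$, and the common new value is at most $(2x_i+x_j)/3$. Hence $\Phi(A_{ij}x)=q^\top A_{ij}x\le q^\top x$.

If $m$ precedes $i$, exchanging $q_m$ and $q_i$ increases $q^\top x$ by $(q_m-q_i)(x_i-x_m)$. Otherwise $m$ follows $j$, and exchanging $q_m$ and $q_j$ increases it by $(q_j-q_m)(x_m-x_j)$. In both cases the result is at most $\Phi(x)$. Distinct entries of $\omega$ differ by more than $2^{-n}$, and the lemma follows.
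\end{proof}

As a result, a node whose value stays fixed acts as a barrier for all the others.

\begin{Lemma}\label{lem:barrier}
Let $x(\cdot)$ be a trajectory along which $\Phi$ decreases in total by at most $2^{-n}\delta$. Suppose some node has the value $c$ at all times in $[s,t]$. Then, for every node $v$ and either sign,
\[
(x_v(t)-c)^\pm\ge3^{1-n}(x_v(s)-c)^\pm-\delta .
\]
\end{Lemma}

\begin{proof}
Put $y=x-c\bfo$. Consider a step $\tau\to\tau+1$ within $[s,t]$, on an edge $(i,j)$, and let $d_\tau$ be the decrease of $\Phi$ in this step. If $y_i(\tau)y_j(\tau)\ge0$, then $y^\pm(\tau+1)=A_{ij}y^\pm(\tau)$.

Otherwise, say $y_i(\tau)>0>y_j(\tau)$. Each new entry has the form $\alpha-\beta$, where $\alpha\le y_i(\tau)$ and $\beta\le-y_j(\tau)$ are the corresponding entries of $A_{ij}y^+(\tau)$ and $A_{ij}y^-(\tau)$. Its positive and negative parts are $\alpha-\min\{\alpha,\beta\}$ and $\beta-\min\{\alpha,\beta\}$. By Lemma~\ref{lem:loss}, $\min\{\alpha,\beta\}\le2^nd_\tau$.

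In both cases $y^\pm(\tau+1)\ge A_{ij}y^\pm(\tau)-2^nd_\tau\bfo$. Iterating this inequality and using (F3) with $\underline a=\frac13$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}(ii)]
We reduce from Monotone 3-SAT, which is NP-complete \cite[Problem LO2]{GJ}. In this problem, each clause is either \emph{positive}, with no negated variable, or \emph{negative}, with only negated variables.

\smallskip\noindent\emph{Construction.}
Use one node for each variable and one directed triangle for each clause. Add six more directed triangles: the hubs $\mathsf H^\pm$, the keys $\mathsf K^\pm$ and the walls $\mathsf W^\pm$. Link each variable to both hubs and to every clause that contains it. For each sign, link the hub to the key and the key to the wall. A link consists of two arcs, one in each direction, placed on different pairs of nodes. This is possible because every link involves a triangle. The result is a strongly connected orientation of a simple graph.

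The initial state $x(0)$ is $\pm2$ on $\mathsf K^\pm$, $+1$ on the positive clauses, $-1$ on the negative clauses, and $0$ elsewhere. Let $\Phi_0:=\Phi(x(0))$, which is an upper bound for every consensus value.

\smallskip\noindent\emph{If the formula is satisfiable, the supremum is $\Phi_0$.}
Fix a satisfying assignment. Starting from $\mathsf H^+$, use Lemma~\ref{lem:merge} to absorb, one at a time, the true variables, then the positive clauses, then $\mathsf K^+$, and then $\mathsf W^+$. Each of these is linked to the growing set; for a clause, this is because it contains a true variable. The value of the growing set stays in $[0,1]$ until all positive clauses are absorbed, and it stays nonnegative afterwards. So no other entry ever lies strictly between the two values being merged.

In the same way, let $\mathsf H^-$ absorb the false variables, the negative clauses, $\mathsf K^-$ and $\mathsf W^-$. The two resulting sets partition $V$ and are linked through any variable, so they can be merged as well. We obtain $P\in\cP_V$ with $Px(0)=\Phi_0\bfo$. Schedules that begin with finite products approximating $P$ have consensus values tending to $\Phi_0$.

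\smallskip\noindent\emph{If some consensus value is at least $\Phi_0-6^{-n}/4$, the formula is satisfiable.}
Consider the trajectory of such a schedule, and put $\mu:=3^{1-n}$ and $\delta:=\mu/12$. The total decrease of $\Phi$ is at most $2^{-n}\delta$. For each triangle $\mathsf X$ of the construction, let $t_{\mathsf X}$ be the first time $t$ such that the step $t\to t+1$ uses an edge between $\mathsf X$ and its complement. This time is finite, and $\mathsf X$ keeps its initial value up to and including it.

We first claim that $t_{\mathsf C}<t_{\mathsf W^+}$ for every positive clause $\mathsf C$. Otherwise, $\mathsf C$ has the value $1$ on $[0,t_{\mathsf W^+}]$. By Lemma~\ref{lem:barrier}, every node of $\mathsf K^+$ then has value at least $1+\mu-\delta$ at time $t_{\mathsf W^+}$. In the next step, one of these nodes gossips with a node of $\mathsf W^+$, whose value is $0$. Lemma~\ref{lem:loss} gives $\mu-\delta\le\delta$, which is false. The same argument shows that $t_{\mathsf C}<t_{\mathsf W^-}$ for every negative clause.

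Let $T:=\max\{t_{\mathsf W^+},t_{\mathsf W^-}\}$. One of the walls has the value $0$ throughout $[0,T]$. Declare a variable $v$ true if $x_v(T)>0$, and false otherwise.

Let $\mathsf C$ be a positive clause. At time $t=t_{\mathsf C}<T$, a node of $\mathsf C$, whose value is $1$, gossips with a variable $v$ of that clause. Lemma~\ref{lem:loss}, with a wall node in the middle, forces $x_v(t)\ge-\delta$. Hence $x_v(t+1)\ge\frac13-\frac23\delta\ge\frac14$. Lemma~\ref{lem:barrier} with $c=0$ now gives $x_v(T)^+\ge\mu/4-\delta>0$, so $v$ is true. Likewise, every negative clause contains a variable with $x_v(T)<0$. The assignment therefore satisfies the formula.

\smallskip
Thus the supremum equals $\Phi_0$ if the formula is satisfiable, and is at most $\Phi_0-6^{-n}/4$ if it is not. The number $\Phi_0$ is computable in polynomial time, and $2^{-3n-3}<6^{-n}/8$. An approximation of the stated accuracy therefore distinguishes the two cases.
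\end{proof}

\section{Conclusions}\label{sec:end}

For non-overshooting gossip on any connected graph, we have determined exactly how far the schedule can move the influence of each agent. When the weights are holonomic, the influence is obtained by multiplying ratios along walks~\cite{CBL}. When they are not, its two extremes are obtained by contracting cycles, in an order dictated by a sequence of linear programs. The corresponding problem for a general initial state is NP-hard.

Three questions remain open. We do not know the complexity of maximizing the total influence $p(S)$ of an arbitrary group of agents: Theorem~\ref{th:polytope} gives the exact value for initial segments of compatible orderings, while our reduction uses five distinct initial values. We do not know the extremes for overshooting updates, where Algorithm~1 gives only inner bounds. Finally, our schedules use up to $n-1$ nested time scales, and it would be useful to know how much of the scheduler's power remains when every edge must be activated in every window of a given length.

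\end{document}
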